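# LIMIT LAWS FOR TAME STOCHASTIC PROGRAMS WITH NONSMOOTH ESTIMATED CONSTRAINTS, AND A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

We find the limit distribution of the optimal value of a stochastic program with estimated constraints, without constraint qualifications, convexity or uniqueness of solutions. The true program is assumed continuous and definable in an o-minimal structure, on a compact set. The normalized estimation error has to converge, in the sup-norm only, to a continuous Gaussian process whose constraint components are nondegenerate. With at most one equality constraint, no smoothness is needed. With $q\ge2$ equality constraints in $k\ge q$ variables, it suffices that the equality components of the limit process be of class $C^{1+(k-q)/2}$, and this order cannot be lowered. We also extend the classical first order formulas to uniform perturbations. For inequality constraints, such a formula holds at almost every feasible right hand side of an arbitrary continuous program.

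**Keywords:** Stochastic programming, sample average approximation, optimal value, delta method, constraint qualification, o-minimal structure, stable value, Sard's theorem.

## 1. Introduction

When the constraints of an optimization problem are estimated from data, sampling moves the feasible set as well as the objective. We study the effect of this on the optimal value. Let $S\subset\mathbb R^k$ be compact, let $\mu=(f_0,\dots,f_r)$ be continuous on $S$, and suppose that the *true* program

$$(\mathbf P_0)\qquad\begin{array}{lll}\text{minimize}&f_0(x),&x\in S,\\ \text{subject to}&f_i(x)=0,&i\in E=\{1,\dots,q\},\\&f_i(x)\le0,&i\in I=\{q+1,\dots,r\},\end{array}$$

is feasible. Constraints that are known exactly are included in $S$. Denote the optimal value by $\varphi_0$ and the set of optimal solutions by $S^*$. Replacing $\mu$ by an estimator $Y_n=(\psi_{0n},\dots,\psi_{rn})$ gives a program $(\hat{\mathbf P}_n)$ with optimal value $\hat\varphi_n$, which is $+\infty$ if there is no feasible point. In the standard example

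$$f_i(x)=\mathbb E\,g_i(x,\omega),\qquad \psi_{in}(x)=n^{-1}\sum_{j=1}^ng_i(x,\omega_j),\tag{1.1}$$

where the $\omega_j$ are independent copies of $\omega$.

Shapiro [21] treated estimated constraints in two situations. In his theorem 3.5 both programs are convex and the Slater condition holds. In his theorem 3.6 the true program is smooth, every optimal solution has a unique vector of Lagrange multipliers, and perturbations are measured in the Lipschitz norm. He noted that the general perturbation problem was open, and that the Lipschitz norm is a serious obstacle for nondifferentiable integrands.

Most of the deterministic theory concerns smooth perturbations. Under the Mangasarian–Fromovitz condition, the difference quotients of the optimal value obey the bounds of Gauvin and Dubeau [9]. Directional derivatives with nonunique multipliers were obtained under constant rank [12] or second order conditions [4,10]. Second order conditions also give square root expansions when multipliers do not exist [4, chapter 4]. Bai and Ye [2] weaken the regularity assumptions, and obtain differentiability when the multiplier is unique. On the statistical side, Klatt, Munk and Zemel [14] treat degenerate linear programs, and Lew, Bonalli and Pavone [16] relax estimated equality constraints to obtain consistency. Nguyen, Westerhout and Guo [19] give a sup-norm theory for a fixed feasible set.

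Our main result, theorem 3.1, uses no constraint qualification and only the sup-norm. In exchange we assume that the true program is tame (for example, semialgebraic) and that the limiting Gaussian noise in the constraints is nondegenerate. The estimators need not be tame or differentiable. If there are two or more equality constraints, the limiting noise in those constraints must have some smoothness, about half as much as Sard's theorem would require.

Section 2 sets up the method. Section 3 contains the main theorem and two complements, which include theorems 3.5 and 3.6 of [21] as special cases. Section 4 shows that the order of smoothness is sharp and that tameness cannot be replaced by infinite differentiability. The longer proofs are in the appendix.

We write $F=(f_1,\dots,f_r)$ and $K=\{0\}^q\times(-\infty,0]^{r-q}$. A map $\zeta:S\to\mathbb R^{r+1}$ is split as $(\zeta_0,\zeta^c)$, with $\zeta^c=(\zeta^E,\zeta^I)$. The vector of ones is $\mathbf 1$. For $s=j+\theta$, with $j$ an integer and $0<\theta<1$, class $C^s$ means that the derivatives of order $j$ are locally $\theta$-Hölder.

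## 2. General framework

As in [21], we regard the functions of a program as its parameter. Let $\mathscr X$ be the space of bounded maps $\xi:S\to\mathbb R^{r+1}$ with $\xi^E$ continuous, under the sup-norm. Let $\mathscr C$ be the subspace of continuous maps, and put

$$\bar\varphi(\xi)=\inf\{\xi_0(x):x\in S,\ \xi^c(x)\in K\}.$$

Our basic hypothesis is that, for some $\tau_n\to\infty$,

$$\tau_n(Y_n-\mu)\xrightarrow{D}Z\quad\text{in }\mathscr X,\tag{2.1}$$

where $Z$ is a random element of $\mathscr C$. For nonmeasurable $Y_n$ this is understood as in [23]. In the case (1.1) it holds with $\tau_n=n^{1/2}$ under the moment and Lipschitz assumptions (a)–(c) of [21]. The space $\mathscr X$ also admits the discontinuous estimators that arise from chance constraints.

We use the delta method in the form of the extended continuous mapping theorem [23, theorem 1.11.1]. Let $G_n$ be maps from $\mathscr X$ to a metric space. Suppose that $G_n(\zeta_n)\to G(\zeta)$ whenever $\zeta_n\to\zeta$ and $\zeta$ lies in a fixed Borel set carrying the law of $Z$. Then $G_n(\tau_n(Y_n-\mu))\xrightarrow{D}G(Z)$. Thus an expansion of $\bar\varphi$ is needed only in almost every direction.

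The limits will be expressed through *constant* perturbations of the constraints. For $x\in S$ and $u\in\mathbb R^r$, let $h(x,u)=f_0(x)-\varphi_0$ if $F(x)+u\in K$, and $h(x,u)=+\infty$ otherwise. For $0\le\alpha\le1$ define

$$h_\alpha(x,y)=\liminf_{t\to0^+,\ x'\to x,\ y'\to y}t^{-\alpha}h(x',ty').\tag{2.2}$$

This function is lower semicontinuous, with values in $[-\infty,\infty]$. It equals $+\infty$ unless $x$ is feasible, and for $\alpha>0$ it equals $+\infty$ unless $x\in S^*$.

By *definable* we mean definable in a fixed o-minimal expansion of the real field, and by *subanalytic* we mean globally subanalytic. Semialgebraic sets are subanalytic, and subanalytic sets form an o-minimal structure. The following facts can be found in [7,8].

- **(O1)** A definable subset of $(0,1)$ contains or avoids some interval $(0,t_0)$. A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
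- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** For every finite $\ell$, the domain of a definable map has a finite cylindrical decomposition into $C^\ell$ cells on which the map is continuous.
- **(O4)** For a nonempty definable set $A$, $\dim(\operatorname{cl}A\setminus A)<\dim A$.

We also need a result of Miller [17, proposition 5.2].

- **(O5)** Let $\theta(p,t)$ be real valued and subanalytic on $A\times(0,1)$. There is a finite set of rational numbers such that, for each $p\in A$, either $\theta(p,t)=0$ for all small $t$, or $\theta(p,t)\sim ct^e$ as $t\to0^+$, with $c\ne0$ and $e$ in that set.

The conditions on the noise are as follows. Neither restricts the objective component $Z_0$.

**ASSUMPTION A**

*The element $Z$ is centered Gaussian, and at every feasible point $a$ of $(\mathbf P_0)$:*

*(A1) the covariance matrix of $Z^E(a)$ is nonsingular;*

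*(A2) some real variable, jointly Gaussian with $Z$, is uncorrelated with $Z^E(x)$ for all $x\in S$ near $a$, and is positively correlated with $Z_i(a)$ for every $i\in I$ with $f_i(a)=0$.*

For a single constraint of either kind, it suffices that $Z_1$ have positive variance wherever $f_1=0$. For $q=0$, by Gordan's theorem, (A2) says that no nontrivial nonnegative combination of the active $Z_i(a)$ has variance zero. For $q>0$, it holds if $Z^E$ and $Z^I$ are independent and the active $Z_i(a)$, $i\in I$, have a nonsingular covariance matrix.

**ASSUMPTION B**

*Either $q\le1$, or $Z^E$ is almost surely the restriction to $S$ of a map on $\mathbb R^k$ of class $C^{s_*}$, where*

$$s_*=\max\{1,\ 1+(k-q)/2\}.$$

An equation can be solved after a uniform perturbation only for topological reasons. Adapting the terminology of [11], call $c$ a *stable value* of a continuous map $G:M\to\mathbb R^q$ if there is a compact $Q\subset M$ such that every continuous map on $Q$ sufficiently close to $G|_Q$ takes the value $c$. Regular values in the range are stable, but for $k\geq q$ Sard's theorem needs $k-q+1$ derivatives. Stability needs fewer.

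**LEMMA 2.1**

*Let $M$ be a $C^{k+1}$ submanifold of a Euclidean space, of dimension $d\le k$, and let $G:M\to\mathbb R^q$, $q\ge1$, be continuous. If $q\ge2$, suppose that $G$ is of class $C^{s_*}$. Then almost every point of $G(M)$ is a stable value.*

*Proof*

Suppose first that in some chart

$$G(u,z)=(u,g(u,z)),\qquad(u,z)\in U\times V,\tag{2.3}$$

where $U\subset\mathbb R^{q-1}$ is open, $V$ is convex and $g$ is continuous. Let $g(u_0,z^-)<c<g(u_0,z^+)$. Take a small cube $U_0$ centered at $u_0$, and let $Q$ be its product with the segment $[z^-,z^+]$. Each component of $G-(u_0,c)$ has strictly opposite signs on the corresponding pair of faces of $Q$. This persists under small perturbations, so $(u_0,c)$ is stable by the Poincaré–Miranda theorem. All other values taken in the chart lie on the graphs of $\inf_zg(\cdot,z)$ and $\sup_zg(\cdot,z)$. These functions are semicontinuous, so their graphs are null sets.

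For $q=1$, countably many charts of the form (2.3), with $U$ a point, cover $M$. Let $q\ge2$. If $d<q$, then $G(M)$ is null, so assume $d\ge q$. Near a point where $\operatorname{rank}DG\ge q-1$, a permutation of the components and a $C^1$ change of coordinates give (2.3).

For the remaining points we use Moreira's theorem [18]: a $C^s$ map, $s\geq1$, on an open subset of $\mathbb R^d$ sends the points of rank at most $p$, where $p$ is less than both dimensions, to a set of zero Hausdorff measure in dimension $p+(d-p)/s$. For $p=q-2$ and $s=s_*$, this dimension is at most $q$. □

For a set $T\subset\mathbb R^m\times(0,1)$, write $T_t$ for its fibers and put $T_0=\{p:(p,0)\in\operatorname{cl}T\}$. We need two kinds of subsets of $S\times\mathbb R^r\times(0,1)$:

$$T=\{(x,y,t):x\in O,\ h(x,ty)<vt^\alpha\},\qquad v\in\mathbb R,\tag{2.4}$$

$$T=\{(x,y):h_\alpha(x,y)<v\}\times(0,1),\qquad v\in\mathbb R\cup\{+\infty\}.\tag{2.5}$$

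Here $O$ is an open ball and $\alpha\in[0,1]$ is rational. The next result takes the place of a constraint qualification.

**THEOREM 2.2**

*Suppose that $S$ and $\mu$ are definable, that assumptions A and B hold, and that $T$ has the form (2.4) or (2.5). Then every $\zeta$ in a Borel subset of $\mathscr C$ carrying the law of $Z$ has the following property. If the graph of $\zeta^c$ meets $T_0$, and if $t_n\to0^+$ and $\zeta_n\to\zeta$ in $\mathscr X$, then the graph of $\zeta_n^c$ meets $T_{t_n}$ for all large $n$.*

For the sets (2.5), take $\zeta_n=\zeta$. The theorem then says that almost surely the graph of $Z^c$ meets $\{h_\alpha<v\}$ whenever it meets the closure of that set.

## 3. Asymptotic properties of the optimal value

For $\zeta\in\mathscr C$ define

$$V_\alpha(\zeta)=\min_{x\in S}h_\alpha(x,\zeta^c(x))\quad(0\le\alpha<1),\qquad V_1(\zeta)=\min_{x\in S}\{\zeta_0(x)+h_1(x,\zeta^c(x))\}.\tag{3.1}$$

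These functionals are lower semicontinuous, hence measurable. For $\alpha>0$ the minimum can be restricted to $S^*$.

**THEOREM 3.1**

*Suppose that $S$ and $\mu$ are definable, and that (2.1) and assumptions A and B hold.*

*(i) For almost every realization $\zeta$ of $Z$, every rational $\alpha\in[0,1]$, and all sequences $t_n\to0^+$ and $\zeta_n\to\zeta$ in $\mathscr X$,*

$$\lim_{n\to\infty}\frac{\bar\varphi(\mu+t_n\zeta_n)-\varphi_0}{t_n^\alpha}=V_\alpha(\zeta).\tag{3.2}$$

*Consequently, in $[-\infty,\infty]$ and jointly for any finite set of such $\alpha$,*

$$\tau_n^\alpha(\hat\varphi_n-\varphi_0)\xrightarrow{D}V_\alpha(Z).\tag{3.3}$$

*(ii) For rational $\alpha\in(0,1)$, the law of $V_\alpha(Z)$ has no atom in $\mathbb R\setminus\{0\}$.*

*(iii) If $S$ and $\mu$ are subanalytic, there are rational numbers $0=\alpha_0<\dots<\alpha_l=1$, depending only on $(\mathbf P_0)$, such that almost surely, for every $j<l$,*

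$$V_{\alpha_j}(Z)=0\quad\Longrightarrow\quad|V_{\alpha_{j+1}}(Z)|<\infty.\tag{3.4}$$

The case $\alpha=0$ gives the limit of $\hat\varphi_n$ itself, with $V_0=+\infty$ corresponding to infeasibility. Part (iii) says that the error cannot fall between two of the listed scales. It follows that inconsistency is the only obstacle to a limit law.

**COROLLARY 3.2**

*Under the assumptions of theorem 3.1(iii), suppose that $\hat\varphi_n\to\varphi_0$ in probability. Then for some rational $\alpha\in(0,1]$ the limit in (3.3) is almost surely finite. If $\alpha<1$, this limit is not constant.*

*Proof*

Consistency gives $V_0(Z)=0$ almost surely. Let $\alpha$ be the first $\alpha_j$ for which $V_{\alpha_j}(Z)$ is not almost surely zero, or $1$ if there is none. Apply (3.4) and part (ii). □

Every rational exponent in $(0,1)$ occurs. Take $S=[-1,1]^2$, $f_0(x)=x_2$, and the single equality constraint $f_1(x)=\operatorname{sgn}(x_2)|x_2|^{1/\alpha}$. The optimal solutions form a segment, and none has a Lagrange multiplier. On that segment $h_\alpha(x,y)=-\operatorname{sgn}(y)|y|^\alpha$. Hence, if $Z_1$ has positive variance, however rough its paths,

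$$\tau_n^\alpha\hat\varphi_n\xrightarrow{D}-\operatorname{sgn}(m)|m|^\alpha,\qquad m=\max_{|x_1|\le1}Z_1(x_1,0).$$

Definability is required only of the expected values. For example, by [6], the $f_i$ in (1.1) are definable when the integrands are bounded and subanalytic in $(x,\omega)$ and $\omega$ has a subanalytic density. Such integrands may have kinks or jumps.

Under a constraint qualification, assumptions A and B become unnecessary. Recall the Mangasarian–Fromovitz condition: the gradients of the equality constraints are linearly independent, and some direction orthogonal to them has negative scalar product with the gradient of every active inequality constraint. Put $L(x,\lambda,\zeta)=\zeta_0(x)+\lambda\cdot\zeta^c(x)$.

**THEOREM 3.3**

*Suppose that $S^*$ lies in the interior of $S$ and that $\mu$ is continuously differentiable near $S^*$. Assume one of the following:*

*(a) each $x\in S^*$ has a unique vector $\lambda(x)$ of Lagrange multipliers;*

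*(b) $S$ and $\mu$ are definable, and the Mangasarian–Fromovitz condition holds on $S^*$.*

*Then (3.2) holds with $\alpha=1$ and a finite limit for every $\zeta\in\mathscr C$. Hence (2.1) alone implies (3.3) with $\alpha=1$. In case (a),*

$$V_1(\zeta)=\min_{x\in S^*}L(x,\lambda(x),\zeta).$$

Case (a) is theorem 3.6 of [21] with the sup-norm in place of the Lipschitz norm. It therefore applies to (1.1) with Lipschitz integrands. Case (b) allows nonunique multipliers and nonisolated solutions, without rank or second order conditions.

For inequality constraints we can also dispense with smoothness and definability, at the cost of a null set of right hand sides. Put

$$\pi(u)=\inf\{f_0(x):x\in S,\ F(x)+u\le0\}.$$

**THEOREM 3.4**

*Let $q=0$. In each of the following cases, for every $\zeta\in\mathscr C$ the limit (3.2) with $\alpha=1$ exists and equals*

$$\min_{x\in S^*}\max_{\lambda\in\Lambda}L(x,\lambda,\zeta).\tag{3.5}$$

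*(a) $(\mathbf P_0)$ is convex and satisfies the Slater condition, and $\Lambda$ is its set of Lagrange multipliers.*

*(b) $\mu$ is merely continuous, and $F$ is replaced in $(\mathbf P_0)$ by $F+b$. Here $b$ is any vector with $\pi(b)<\infty$ outside a certain Lebesgue null set, and $\Lambda=\{\nabla\pi(b)\}$.*

*In both cases, (2.1) implies that $\tau_n(\hat\varphi_n-\varphi_0)$ converges in distribution to (3.5) evaluated at $Z$.*

Case (a) is theorem 3.5 of [21] without convexity of the approximating programs. Case (b) is in the spirit of the genericity results of [3,22], which derive constraint qualifications from smoothness or semialgebraicity. Neither is assumed here.

## 4. Sharpness of the assumptions

The first result shows that the order in assumption B cannot be lowered. Its construction follows Whitney [24] and Kaufman [13].

**THEOREM 4.1**

*Let $k\ge q\ge2$ and $0<s<1+(k-q)/2$. There are a semialgebraic program with $r=q$, and estimators satisfying assumption A and (2.1) with $\tau_n=n^{1/2}$, such that:*

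*(i) the paths of $Z$ are restrictions of maps of class $C^s$ on $\mathbb R^k$;*

*(ii) $n^{1/2}(\hat\varphi_n-\varphi_0)$ is bounded in probability but has no limit in distribution.*

*For $q\ge3$ the estimators can be taken to be sample means, as in (1.1).*

For $q=2$ our example is not of the form (1.1), and we do not know the threshold within that smaller class of estimators.

Next, definability cannot be replaced by infinite differentiability in theorem 3.1 or theorem 3.3(b). Let

$$\gamma(z)=\operatorname{sgn}(z)e^{-1/z^2},\qquad\kappa(z)=\tfrac14|z|(2+\sin\log|z|),$$

with both functions zero at $0$. Then $\kappa$ is Lipschitz with constant less than one, and $\gamma$ and $\kappa\circ\gamma$ are of class $C^\infty$. On $S=[-1,1]^2$, minimize $x_2$ subject to the two inequality constraints with integrands

$$g_{1,2}(x,\omega)=\pm(\gamma(x_1)+\omega')+\kappa(\gamma(x_1))+\omega''-x_2,$$

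where $\omega',\omega''$ are independent standard normal variables. The true solution is the origin, and $\varphi_0=0$. The Mangasarian–Fromovitz condition and assumptions A and B hold.

The minimum of $|z+u|+\kappa(z)$ over $z$ is $\kappa(u)$, attained at $z=-u$. So, with probability tending to one, $\hat\varphi_n=\bar\omega''_n+\kappa(\bar\omega'_n)$, where bars denote sample means. Along a subsequence with $\frac12\log n\to\vartheta$ modulo $2\pi$, the limit of $n^{1/2}\hat\varphi_n$ is

$$N''+\tfrac14|N'|\{2+\sin(\log|N'|-\vartheta)\},$$

with $N',N''$ independent standard normal. Every $\vartheta$ occurs. The mean of this limit depends on $\vartheta$, because $\mathbb E|N'|^{1+\mathrm i}=2^{(1+\mathrm i)/2}\Gamma(1+\mathrm i/2)/\sqrt\pi\ne0$. Thus there is no limit distribution.

Finally, assumption A cannot simply be omitted. If $f_1=0$ and $\psi_{1n}=(-1)^n/n$ is an inequality constraint, then $Z_1=0$ for $\tau_n=n^{1/2}$, and the approximating programs are alternately feasible and infeasible.

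## Appendix

### Proof of theorem 2.2

Let $\Gamma=\{(x,z,t)\in S\times\mathbb R^q\times(0,1):F^E(x)+tz=0\}$. Its dimension is at most $k+1$, so $\dim\Gamma_0\le k$ by (O4). Both kinds of sets $T$ are definable and have the following properties, which are immediate from the definition of $h$.

- **(T1)** The sets $T_t$ and $T_0$ are preserved when components of $y^I$ are decreased. If $i\in I$ and $f_i(x)<0$, membership of $(x,y)$ in $T_0$ does not depend on $y_i$.
- **(T2)** If $(x,y)\in T_0$, then $x$ is feasible and $(x,y^E)\in\Gamma_0$.

*Step 1: removing the inequalities.* Let $a$ be feasible. Choose a compact neighborhood $S_a$ of $a$ in $S$ on which the inequalities inactive at $a$ stay inactive, and put

$$\rho_a(\zeta)=\sup\{\rho\in\mathbb R:(x,\zeta^E(x),\zeta^I(x)+\rho\mathbf 1)\in T_0\text{ for some }x\in S_a\}.$$

By compactness and (T1), the sets $\{\rho_a\ge c\}$ are closed in $\mathscr C$, so $\rho_a$ is measurable.

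We claim that $\rho_a(Z)\ne0$ almost surely, if $S_a$ is small enough. If no inequality is active at $a$, then $\rho_a=\pm\infty$. Otherwise let $N$ be the variable in (A2), normalized to be standard normal. Write $Z=N\eta+Z'$, where $\eta=\mathbb E(NZ)\in\mathscr C$ and $Z'$ is independent of $N$. Shrink $S_a$ so that on it $\eta^E=0$ and $\eta_i\ge c>0$ for all $i\in I$ active at $a$. By (T1),

$$\rho_a(\zeta+\nu\eta)\le\rho_a(\zeta)-c\nu\qquad(\nu>0).$$

Given $Z'$, at most one value of $N$ therefore makes $\rho_a(Z)$ zero. This proves the claim.

Finitely many sets $S_a$ cover the feasible set. Hence, for almost every $\zeta$ whose graph meets $T_0$, there are $\bar x$ and $\rho>0$ with

$$(\bar x,\zeta^E(\bar x),\zeta^I(\bar x)+\rho\mathbf 1)\in T_0.$$

Choose a rational vector $b$ strictly between $\zeta^I(\bar x)$ and $\zeta^I(\bar x)+\rho\mathbf 1$. Choose a rational open ball $O'\ni\bar x$ such that $\zeta^I<b$ on $S\cap\operatorname{cl}O'$. Put

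$$C=\{(x,z,t):x\in O',\ (x,z,b,t)\in T\}.$$

By (T1) and (T2), $(\bar x,\zeta^E(\bar x))\in C_0\subset\Gamma_0$. For large $n$ we have $\zeta_n^I<b$ on $S\cap O'$. It is thus enough to show that the graph of $\zeta_n^E$ meets $C_{t_n}$ for large $n$. There are countably many sets $C$, so we may fix one with $C_0\neq\emptyset$.

By (O1), $C_t\ne\emptyset$ for all $t$ in some interval $(0,t_0)$. This finishes the proof if $q=0$. Assume $q\ge1$.

*Step 2: continuous sections.* This step is a weak form of Whitney's wing lemma. For $p\in C_0$, the function $\operatorname{dist}(p,C_t)$ has lower limit zero as $t\to0^+$, so by (O1) it tends to zero. It is 1-Lipschitz in $p$, so the convergence is uniform on compact subsets of $C_0$. By (O2), choose a definable map $\sigma$ on $C_0\times(0,t_0)$ with

$$\sigma(p,t)\in C_t,\qquad|\sigma(p,t)-p|<\operatorname{dist}(p,C_t)+t.$$

Apply (O3) to $\sigma$, with $t$ as the last coordinate. This partitions $C_0$ into finitely many $C^{k+1}$ cells $M$, each of dimension at most $k$. The lowest cell above $M$ is a band $\{0<t<\delta_M(p)\}$, with $\delta_M$ positive and continuous. Consequently, on each compact $Q\subset M$, the map $\sigma(\cdot,t)$ is continuous for small $t$ and tends uniformly to the identity.

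Put $\Theta(x,z)=z-\zeta^E(x)$ and $\Theta_n(x,z)=z-\zeta_n^E(x)$. Suppose that $0$ is a stable value of $\Theta|_M$, with associated compact set $Q$. The maps $\Theta_n(\sigma(\cdot,t_n))$ are continuous on $Q$ for large $n$, and converge uniformly to $\Theta$. They therefore have zeros, which give points of the graph of $\zeta_n^E$ in $C_{t_n}$.

*Step 3: stability.* It remains to show that, for each $M$ and almost every $\zeta$, the value $0$ is either stable for $\Theta|_M$ or not taken. Having a zero on $M$ is an $F_\sigma$ condition on $\zeta$, and stability is an open condition. So the exceptional set is Borel. We use the conditioning argument familiar from the study of level sets of Gaussian fields [1].

Fix a feasible point $a$, and put $N=Z^E(a)$. By (A1), $N$ has a positive density. Gaussian regression gives

$$Z^E(x)=H(x)N+W(x),$$

where $W$ is independent of $N$, and $H$ is a continuous deterministic matrix function with $H(a)$ the identity.

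If $q\ge2$, let $\mathscr V$ be the linear space of restrictions to $S$ of $C^{s_*}$ maps. By assumption B and Fubini's theorem, for almost every $W$ we have $W+H\nu\in\mathscr V$ for almost all $\nu\in\mathbb R^q$. Taking differences shows that the columns of $H$ belong to $\mathscr V$. Hence $W\in\mathscr V$ almost surely.

Let $M_a$ be the part of $M$ lying over an open neighborhood of $a$ on which $H$ is invertible. On $M_a$,

$$\Theta(x,z)=H(x)\{G(x,z)-N\},\qquad G(x,z)=H(x)^{-1}(z-W(x)).$$

Given $W$, lemma 2.1 applies to $G$. So almost surely $N$ is a stable value of $G$ or lies outside $G(M_a)$. Multiplication by a continuous invertible matrix preserves stability of the value $0$. By (T2), finitely many sets $M_a$ cover $M$, which completes the proof. □

### Proof of theorem 3.1

(i) For any continuous $\mu$ and any $\zeta\in\mathscr C$,

$$\liminf_{n\to\infty}t_n^{-\alpha}[\bar\varphi(\mu+t_n\zeta_n)-\varphi_0]\ge V_\alpha(\zeta).\tag{1a}$$

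To see this, pass to a subsequence that realizes the lower limit. We may assume that its programs are feasible. Take $t_n^2$-optimal points $x_n$, and a further subsequence with $x_n\to x$. Up to a vanishing error, the quotient in (1a) equals

$$t_n^{-\alpha}h(x_n,t_n\zeta_n^c(x_n))+t_n^{1-\alpha}\zeta_{0n}(x_n).$$

Since $\zeta_n(x_n)\to\zeta(x)$, definition (2.2) gives (1a).

Now let $\zeta$ satisfy theorem 2.2 for all sets (2.4) with rational $\alpha$, $v$ and $O$. Suppose that $\bar x\in O$ and $h_\alpha(\bar x,\zeta^c(\bar x))<v$. Then $(\bar x,\zeta^c(\bar x))\in T_0$. So for large $n$ there is $x_n\in O$, feasible for $\mu+t_n\zeta_n$, with $f_0(x_n)<\varphi_0+vt_n^\alpha$.

The upper limit in (3.2) is therefore at most $v$ if $\alpha<1$, and at most $v+\sup_{S\cap O}\zeta_0$ if $\alpha=1$. Shrink $O$, decrease $v$, and minimize over $\bar x$. This proves (3.2). The extended continuous mapping theorem, with $t_n=1/\tau_n$, gives (3.3).

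(ii) Rescaling $t$ in (2.2) shows that $h_\alpha(x,\nu y)=\nu^\alpha h_\alpha(x,y)$ for $\nu>0$. Fix a real $v\ne0$. Every point with $h_\alpha=v$ then lies in the closure of $\{h_\alpha<v\}$. If $V_\alpha(Z)=v$, the graph of $Z^c$ meets this closure but not the set itself. By theorem 2.2 this has probability zero.

(iii) For $p\in S\times\mathbb R^r$ and $\epsilon,t\in(0,1)$, put

$$\theta(p,\epsilon,t)=\inf\{h(x,ty):x\in S,\ |(x,y)-p|\le\epsilon\}.$$

This function is subanalytic, and its finite values are bounded. Replace its infinite values by $1$ and apply (O5). Together with (O1), this gives a finite set of nonnegative rational exponents such that each $\theta(p,\epsilon,\cdot)$ is eventually $+\infty$, eventually $0$, or asymptotic to $ct^e$ with $c\ne0$ and $e$ in the set. Let $\alpha_0<\dots<\alpha_l$ consist of $0$, $1$ and the exponents between them.

Write $\theta_\alpha(p,\epsilon)=\lim_{t\to0^+}t^{-\alpha}\theta(p,\epsilon,t)$. By (2.2) and compactness,

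$$\min_{|p'-p|\le\epsilon}h_\alpha(p')\le\theta_\alpha(p,\epsilon)\le h_\alpha(p).\tag{2a}$$

Let $\beta=\alpha_j$ and $\beta'=\alpha_{j+1}$. No exponent lies strictly between them, so

$$\theta_{\beta'}=-\infty\ \Longrightarrow\ \theta_\beta<0,\qquad\qquad\theta_\beta\le0\ \Longrightarrow\ \theta_{\beta'}<+\infty.$$

Combine these implications with (2a) for every $\epsilon$. We obtain

$$\{h_{\beta'}=-\infty\}\subset\operatorname{cl}\{h_\beta<0\},\qquad\{h_\beta\le0\}\subset\operatorname{cl}\{h_{\beta'}<+\infty\}.\tag{3a}$$

Suppose that $V_\beta(Z)=0$. Then the graph of $Z^c$ meets $\{h_\beta\le0\}$ and misses $\{h_\beta<0\}$. By (3a) and theorem 2.2, almost surely it meets $\{h_{\beta'}<+\infty\}$ and misses $\{h_{\beta'}=-\infty\}$. The minimum in (3.1) is attained and $Z_0$ is bounded, so $V_{\beta'}(Z)$ is finite. □

The next proof uses a correction lemma in which the perturbation need not be Lipschitz.

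**LEMMA A1**

*Let $E\subset J\subset\{1,\dots,r\}$, and consider the system $f_i=0$ for $i\in J$, $f_i\le0$ for $i\notin J$. Let $\bar x\in\operatorname{int}S$ be a solution near which $F$ is $C^1$ and at which the Mangasarian–Fromovitz condition holds. Let $x_n\to\bar x$ and $\epsilon_n\to0^+$. Let $u_n:S\to\mathbb R^r$ tend uniformly to zero, with continuous components for $i\in J$. Suppose that:*

*(i) for every $R$, the oscillation of $u_n$ on the ball of radius $R\epsilon_n$ about $x_n$ is $o(\epsilon_n)$;*

*(ii) with $F+u_n$ in place of $F$, the point $x_n$ violates each constraint by at most $\epsilon_n$.*

*Then for large $n$ the perturbed system has a solution $x_n'=x_n+O(\epsilon_n)$.*

*Proof*

Let $A$ be a right inverse of the Jacobian of $(f_i)_{i\in J}$ at $\bar x$. Choose a Mangasarian–Fromovitz direction $w$ so long that $\nabla f_i(\bar x)\cdot(Az+w)\le-2$ for all active $i\notin J$ and all $z\in[-2,2]^J$. At the point $x=x_n+\epsilon_n(Az+w)$ we have, uniformly in $z$,

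$$(f_i+u_{in})(x)=(f_i+u_{in})(x_n)+\epsilon_n\nabla f_i(\bar x)\cdot(Az+w)+o(\epsilon_n).$$

So all the inequalities hold for large $n$. For $i\in J$, the left side divided by $\epsilon_n$ is continuous in $z$ and differs from $z_i$ by at most $1+o(1)$. The Poincaré–Miranda theorem gives a common zero. □

### Proof of theorem 3.3

By Kyparisis [15], uniqueness of the multiplier is equivalent to the Mangasarian–Fromovitz condition for the system in which the inequalities with positive multipliers are made equalities. It implies that condition for the original system as well.

Fix $\bar x\in S^*$ and $y\in\mathbb R^r$. Lemma A1 with $J=E$, $x_n=\bar x$ and $u_n=t_ny$ gives $h_1(\bar x,y)<\infty$. Next let $(x_n,y_n,t_n)\to(\bar x,y,0)$ with $F(x_n)+t_ny_n\in K$. Lemma A1 with $u_n=0$ gives feasible points of $(\mathbf P_0)$ within $O(t_n)$ of $x_n$. Hence $f_0(x_n)\ge\varphi_0-O(t_n)$, and $h_1(\bar x,y)>-\infty$. Thus $V_1$ is finite.

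We claim the following.

(R) For every $v>h_1(\bar x,y)$ and *every* sequence $t_n\to0^+$, there are $(x_n,y_n)\to(\bar x,y)$ with $h(x_n,t_ny_n)<vt_n$ for large $n$.

In case (b), apply (O1) to the distance from $(\bar x,y)$ to $\{(x,y'):h(x,ty')<vt\}$. This distance has lower limit zero as $t\to0^+$, so it tends to zero, and (R) follows.

In case (a), put $\lambda=\lambda(\bar x)$. Consider the linear program of minimizing $\nabla f_0(\bar x)\cdot w$, subject to $\nabla f_i(\bar x)\cdot w+y_i=0$ for $i\in E$ and $\nabla f_i(\bar x)\cdot w+y_i\le0$ for active $i\in I$. By duality it has a solution $w$, with value $\lambda\cdot y$. For $x_n=\bar x+t_nw$ and suitable $y_n\to y$, we get $h(x_n,t_ny_n)=t_n\lambda\cdot y+o(t_n)$. So (R) and the formula for $V_1$ will follow from $h_1(\bar x,y)\ge\lambda\cdot y$.

To prove this inequality we refine the argument in [21]. Take any $(x_n,y_n,t_n)\to(\bar x,y,0)$ with $F(x_n)+t_ny_n\in K$, and put

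$$s_n=-\lambda\cdot(F(x_n)+t_ny_n)\ge0.$$

Then $s_n\to0$. Apply lemma A1 with $u_n=0$ and $J=E\cup\{i\in I:\lambda_i>0\}$. It gives feasible points $x_n'=x_n+O(t_n+s_n)$ with $\lambda\cdot F(x_n')=0$. The gradient of $f_0+\lambda\cdot F$ vanishes at $\bar x$, so

$$f_0(x_n)-t_n\lambda\cdot y_n-s_n=(f_0+\lambda\cdot F)(x_n)\ge\varphi_0-o(t_n+s_n).$$

Since $s_n\ge0$, this yields $f_0(x_n)-\varphi_0\ge t_n\lambda\cdot y-o(t_n)$, as required.

Finally, let $\zeta_n\to\zeta\in\mathscr C$, put $y=\zeta^c(\bar x)$, and take $x_n,y_n$ from (R). Then

$$\delta_n=n^{-1}+|y_n-y|+\sup_{|x-x_n|\le t_n}|\zeta_n^c(x)-y|\to0.$$

Lemma A1 applies with $J=E$, $u_n=t_n\zeta_n^c$ and $\epsilon_n=t_n\delta_n^{1/2}$. It gives points $x_n+o(t_n)$ that are feasible for $\mu+t_n\zeta_n$. Their perturbed objective values are at most $\varphi_0+t_n(v+\zeta_0(\bar x))+o(t_n)$. Together with (1a), this proves (3.2). □

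### Proof of theorem 3.4

For a closed rational ball $O$, define $\pi_O$ as $\pi$, with $S\cap O$ in place of $S$. In case (b), translate $b$ to the origin once it has been chosen. We first show that, whenever the interior of $O$ meets $S^*$, both $\pi$ and $\pi_O$ have at $0$ the Hadamard directional derivative

$$D(y)=\max_{\lambda\in\Lambda}\lambda\cdot y.$$

In case (a), the program restricted to $O$ still satisfies the Slater condition. It has the same multipliers, because a local minimizer of a convex Lagrangian is global. So $\pi$ and $\pi_O$ are convex and finite near $0$, and both have subdifferential $\Lambda$ there [20, sections 28–29].

In case (b), replace the value $+\infty$ by $1+\max_Sf_0$. Then $\pi$ and all the $\pi_O$ are real functions, nondecreasing in each variable. Such functions are differentiable almost everywhere [5]. Let $b$ be a common point of differentiability with $\pi(b)\le\max_Sf_0$. If $O$ contains an optimal solution at level $b$, then $\pi_O(b)=\pi(b)$. Since $\pi_O\ge\pi$, the two gradients at $b$ agree. By continuity at $b$, the replacement does not affect either function near $b$.

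Now $h(x,u)\ge\pi(u)-\varphi_0$, so $h_1(x,y)\ge D(y)$. By (1a), expression (3.5) is a lower bound for the lower limit.

For the upper bound, take $\bar x\in S^*$ and $\epsilon>0$. Choose $O$, with $\bar x$ in its interior, so small that for large $n$ every component of $\zeta_n-\zeta(\bar x)$ is at most $\epsilon$ on $S\cap O$. Then

$$\bar\varphi(\mu+t_n\zeta_n)\le\pi_O\big(t_n(\zeta^c(\bar x)+\epsilon\mathbf 1)\big)+t_n(\zeta_0(\bar x)+\epsilon).$$

Subtract $\varphi_0$ and divide by $t_n$. Let $n\to\infty$ and then $\epsilon\to0$, and minimize over $\bar x$. □

### Proof of theorem 4.1

Put $d=k-q+2$, so that $s<d/2$. Choose $\rho<1/2$ with $\rho^s>2^{-d/2}$.

Starting from $[0,1]^d$, define cubes of generation $j$ and side $\rho^j$ as follows. Divide each cube of generation $j-1$ into $2^d$ equal parts, and take in each part the concentric cube $Q$ of side $\rho^j$. Let $\chi_Q$ be a rescaled copy of one fixed smooth function, with values in $[0,1]$, equal to $1$ on $Q$ and supported inside the part containing $Q$.

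A cube $Q$ of generation $j$ has an address of $dj$ binary digits. Assign these digits alternately to the binary expansions of two coordinates. This gives a point $c_Q\in[0,1]^2$, and the initial cube receives the point $0$. If $Q^-$ is the parent of $Q$, then $|c_Q-c_{Q^-}|=O(2^{-dj/2})$. Put

$$\Phi_m=\sum_{j=1}^m\ \sum_{Q\text{ of generation }j}\chi_Q\,(c_Q-c_{Q^-}).$$

The $j$th inner sum has $C^s$ norm $O(2^{-dj/2}\rho^{-js})$. So $\Phi_m$ converges in $C^s$ to a map $\Phi:\mathbb R^d\to\mathbb R^2$. At the common point of a nested sequence $Q_j$, the value of $\Phi$ is $\lim c_{Q_j}$. Hence $\Phi([0,1]^d)\supset[0,1]^2$. In contrast, the range of $\Phi_m$ lies in the finitely many segments $[c_{Q^-},c_Q]$, and is null.

Let $S=S_1\cup S_2$, with $S_1=[0,1]^k$ and $S_2=[2,4]^k$. Put $f_0=0$. For $i\le q$, put $f_i=0$ on $S_1$ and $f_i=x_i-3$ on $S_2$. Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{q-2}$. Let $N\in\mathbb R^q$ and $N',N''\in\mathbb R$ be independent and standard normal, and define

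$$Z=\big(0,\ N-N'(\Phi(x'),x'')\big)\ \text{ on }S_1,\qquad Z=(N'',N)\ \text{ on }S_2.$$

The covariance matrix of $Z^E(x)$ dominates the identity, so assumption A holds. Let $Z_n=Z$ for even $n$, and replace $\Phi$ by $\Phi_n$ for odd $n$. Then $Y_n=\mu+n^{-1/2}Z_n$ satisfies (2.1).

With probability tending to one, $S_2$ contains feasible points, and their value is $n^{-1/2}N''$. Feasible points in $S_1$ have value $0$. For odd $n$, almost surely there are none. For even $n$, they exist on a fixed event $A$, which has positive probability and is independent of $N''$. Therefore $n^{1/2}\hat\varphi_n$ converges to $N''$ along odd $n$, and to $N''-1_A\max\{N'',0\}$ along even $n$. These laws differ.

Now let $q\ge3$. Choose integers $n_l$ growing so fast that the sets

$$I_l=\{z:l^{-1}\le n_l^{1/2}|z|\le l\}$$

are disjoint, lie in $[-1,1]$ and accumulate only at $0$. Let $\beta_l$ be smooth, compactly supported, equal to $1$ on $I_l$ and zero on all the other sets $I_{l'}$. Put

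$$\tilde\Phi(x',z)=\Phi(x')-\sum_{l\text{ odd}}\beta_l(z)\,(\Phi-\Phi_{m_l})(x'),$$

where $m_l$ is so large that the $l$th term has $C^s$ norm at most $2^{-l}$.

Modify the example only on $S_1$. Take $S_1=[0,1]^{k-1}\times[-1,1]$, and write $x=(x',x'',x_k)$ with $x''\in\mathbb R^{q-3}$. On $S_1$ put $f_q=x_k$, keep the other $f_i$ and $Z_0$ equal to zero, and let

$$Z^E(x)=N-N'\big(\tilde\Phi(x',x_k),\,x'',\,0\big).$$

Let $Y_n$ be the mean of $n$ independent copies of $\mu+Z$. It has the law of $\mu+n^{-1/2}Z$. On $S_1$, the last constraint forces $x_k=-n^{-1/2}N_q$. For $n=n_l$, this point lies in $I_l$ with probability tending to one. There $\tilde\Phi$ equals $\Phi_{m_l}$ for odd $l$ and $\Phi$ for even $l$. As before, the two subsequences have different limit laws. □
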